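# Tensor robust PCA with a relative optimality gap via slice weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor robust principal component analysis (TRPCA) separates a $d_1\times d_2\times d_3$ tensor into low-rank and sparse parts by minimizing the tubal nuclear norm plus $\lambda$ times an $l_1$-norm. Wang, Jin and Yang introduced the factorized model TriFac and bounded the sub-optimality of their algorithm by an additive constant, which exceeds the objective value of the zero solution. We obtain instead any prescribed relative gap $\varepsilon$, on every input. Our main algorithm is deterministic and uses $O(\lambda^{-1/2}(\varepsilon^{-1}+\log\lambda^{-1}))$ tensor SVDs. For $d_1=d_2=d$ and the standard $\lambda$, its dimension factor is $(dd_3)^{1/4}$, against $(dd_3)^{1/2}$ in the best worst-case first-order bounds known to us. When the product of the factorization width and $d_3$ is small, we also reach the gap $\varepsilon$ for TriFac in nearly linear time.

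## 1 Introduction

Multi-way data such as videos and color images are often close to low rank but contain gross errors. TRPCA [4, 16] removes these errors from an observation $\mathcal M\in\mathbb R^{d_1\times d_2\times d_3}$ by solving

$$f_c=\min_{\mathcal L}f(\mathcal L),\qquad f(\mathcal L)=\|\mathcal L\|_\star+\lambda\|\mathcal M-\mathcal L\|_1. \tag{1}$$

Here $\|\cdot\|_\star$ is the tubal nuclear norm (TNN), and the standard parameter is $\lambda=(d_3\max\{d_1,d_2\})^{-1/2}$. The main expense in solving (1) is the repeated computation of tensor SVDs (t-SVDs).

To lower this expense, Wang, Jin and Yang [27] write $\mathcal L=\mathcal P*\mathcal C*\mathcal Q^\top$ with semi-orthogonal factors of width $r$. Since TNN is orthogonally invariant, their model TriFac is equivalent to

$$f_g=\min\{f(\mathcal L): r_{\rm t}(\mathcal L)\le r\}, \tag{2}$$

where $r_{\rm t}$ is the tubal rank. Always $f_c\le f_g$, with equality if (1) has a solution of tubal rank at most $r$.

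Their main result [27, Theorem 3], which they also apply to $f_c$, bounds the final gap of an augmented Lagrangian algorithm by

$$(\lambda+1)c_1+d_1d_2d_3\varepsilon_0,\qquad c_1\ge\|\mathcal M\|_1, \tag{3}$$

where $\varepsilon_0$ is the stopping tolerance. This bound does not vanish with more iterations. It also exceeds $f(0)=\lambda\|\mathcal M\|_1\ge f_g$.

This paper gives new algorithms with the following guarantees. None of them needs incoherence, a random model or strict complementarity.

1. The gap to the TRPCA optimum is brought below $\varepsilon f_c$ with $O(\lambda^{-1/2}(\varepsilon^{-1}+\log\lambda^{-1}))$ t-SVDs (Theorem 1). This is the main result. It holds for all shapes and does not restrict the width.
2. For small $rd_3$, the gap $\varepsilon f_g$ is reached in nearly linear time (Theorem 2). One version enlarges the width and has polynomial cost. The other keeps the width $r$.
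3. At width exactly $r$, a cost polynomial in the input size and $1/\varepsilon$ is impossible unless NP $\subseteq$ BPP (Proposition 1).

Sect. 2 fixes notation and reviews earlier results. Sect. 3 presents the main algorithm, and Sect. 4 proves the guarantees. Sect. 5 discusses limits and prior techniques, and Sect. 6 concludes.

## 2 Tensor SVD and related works

### 2.1 Notations and tensor SVD

Throughout, $\mathcal M\ne0$, $0<\lambda\le1$, $0<\varepsilon\le1/10$ and $N=d_1d_2d_3$. We put $h(\mathcal L)=\lambda\|\mathcal M-\mathcal L\|_1$. Costs count operations on real numbers, and an SVD is charged its usual cost.

We write $\mathcal X_i=\mathcal X(i,:,:)$ for horizontal slices and $\mathcal X^j=\mathcal X(:,j,:)$ for lateral slices. The *Fourier slices* $\widetilde{\mathcal X}^{(k)}$, $k\in\mathbb Z_{d_3}$, are the frontal slices after an FFT along the third mode. The t-product $*$ multiplies Fourier slices, and $\top$ takes their conjugate transposes. Moreover,

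$$\|\mathcal X\|=\max_k\|\widetilde{\mathcal X}^{(k)}\|,\qquad \|\mathcal X\|_\star=\frac1{d_3}\sum_k\|\widetilde{\mathcal X}^{(k)}\|_*,\qquad r_{\rm t}(\mathcal X)=\max_k\operatorname{rank}\widetilde{\mathcal X}^{(k)}.$$

By Parseval's identity, $\langle\mathcal X,\mathcal Y\rangle$ is the average of the inner products of the Fourier slices.

For $\mathcal L=\mathcal A*\mathcal B^\top$, let $a_i$ and $b_j$ be the horizontal slices of the factors, read as vectors. If $\sigma$ denotes the cyclic shift along the third mode, then

$$\mathcal L_{ijk}=\langle\sigma^ka_i,b_j\rangle,\qquad \|\mathcal L\|_\star\le\tfrac12\|\mathcal A\|_F^2+\tfrac12\|\mathcal B\|_F^2. \tag{4}$$

Giving each factor the square roots of the singular values yields a *balanced* factorization. It has width $r_{\rm t}(\mathcal L)$ and satisfies $\|\mathcal A\|_F^2=\|\mathcal B\|_F^2=\|\mathcal L\|_\star$.

We use the elementary bounds $\|\mathcal X\|_\infty\le\|\mathcal X\|_\star\le\|\mathcal X\|_1$ and $\|\mathcal X\|_F\le\sqrt{d_3}\|\mathcal X\|_\star$. They imply

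$$\lambda\|\mathcal M\|_\infty\le\lambda\|\mathcal M\|_\star\le f_c\le f_g\le\lambda\|\mathcal M\|_1. \tag{5}$$

### 2.2 Related works

For this comparison, let $d_1=d_2=d$ and take the standard $\lambda$.

Smoothing, primal-dual and alternating linearization methods [1, 5, 20], surveyed in [17], have gap $O(\sqrt d\,\|\mathcal L^\star\|_F/T)$ after $T$ t-SVDs from the origin, where $\mathcal L^\star$ solves (1). Since $\|\mathcal L^\star\|_F$ can equal $\sqrt{d_3}f_c$, these bounds require $O(\sqrt{dd_3}/\varepsilon)$ t-SVDs for relative gap $\varepsilon$. Conditional gradient methods [29] take $O(dd_3/\varepsilon^2)$ cheaper steps. Garber and Kaplan [12] show that low-rank t-SVDs suffice near a strictly complementary solution.

Non-convex methods [11, 23, 28] converge linearly to a planted tensor under incoherence and sparsity assumptions. They do not bound the gap for arbitrary data.

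For matrices, and without the nuclear norm, (2) becomes $l_1$ low-rank approximation, which is NP-hard [14]. Approximation algorithms appear in [7, 24]. Approximation schemes appear in [2], with time $d^{\operatorname{poly}(r/\varepsilon)}$, and in [18], with rank $3r$ and time $2^{\operatorname{poly}(r/\varepsilon)}+\operatorname{poly}(d)$.

## 3 Slice weighting for tensor robust PCA

### 3.1 Model formulation

Let $\mathcal L_0=\mathcal A*\mathcal B^\top$ be any tensor in balanced form. Put $\mathcal R=\mathcal M-\mathcal L_0$ and $F=f(\mathcal L_0)$. We divide $F$ among the slices by

$$c_i=\|a_i\|^2+\lambda\|\mathcal R_i\|_1,\qquad c'_j=\|b_j\|^2+\lambda\|\mathcal R^j\|_1,$$

so that $\sum_ic_i=\sum_jc'_j=F$. Let $p_i$ and $q_j$ be the smallest integer powers of two with

$$p_i\ge c_i+F/d_1,\qquad q_j\ge c'_j+F/d_2. \tag{6}$$

Then $\sum_ip_i\le4F$ and $\sum_jq_j\le4F$. The algorithm measures distances in the norm

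$$\|\mathcal X\|_w^2=\sum_{ijk}\frac{\mathcal X_{ijk}^2}{p_i+q_j}.$$

Singular value thresholding does not give the proximity operator of TNN in this norm. We therefore smooth TNN by adding a diagonal border. With $P=\operatorname{diag}(p)$, $Q=\operatorname{diag}(q)$ and $\tau>0$, define

$$\varphi(\mathcal L)=\frac1{d_3}\sum_k\|X_k\|_*,\qquad X_k=\begin{bmatrix}\widetilde{\mathcal L}^{(k)}&\tau P\\ \tau Q&0\end{bmatrix}. \tag{7}$$

**Lemma 1** (Bordered smoothing) *The function $\varphi$ is convex and differentiable. The $k$th Fourier slice of $\nabla\varphi(\mathcal L)$ is the upper left block of the unitary polar factor of $X_k$. For all $\mathcal L$ and $\mathcal D$,*

$$\|\mathcal L\|_\star\le\varphi(\mathcal L)\le\|\mathcal L\|_\star+8\tau F, \tag{8}$$

$$\varphi(\mathcal L+\mathcal D)-\varphi(\mathcal L)-\langle\nabla\varphi(\mathcal L),\mathcal D\rangle\le\tau^{-1}\|\mathcal D\|_w^2. \tag{9}$$

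*Proof* Each $X_k$ is square, invertible and affine in $\mathcal L$. The nuclear norm is differentiable at invertible matrices, and its gradient is the polar factor. This proves the first two statements. Passing to a submatrix cannot increase the nuclear norm, and the border alone has nuclear norm $\tau(\operatorname{tr}P+\operatorname{tr}Q)\le8\tau F$. This proves (8).

Fix $X=X_k$ and let $H=(XX^{\mathsf H})^{1/2}$. Every square matrix $Z$ of the same order satisfies $\|Z\|_*\le\frac12\operatorname{tr}H+\frac12\operatorname{tr}(Z^{\mathsf H}H^{-1}Z)$. Taking $Z=X+\Delta$ gives

$$\|X+\Delta\|_*\le\|X\|_*+\operatorname{Re}\operatorname{tr}(\Delta^{\mathsf H}H^{-1}X)+\tfrac12\operatorname{tr}(\Delta^{\mathsf H}H^{-1}\Delta),$$

and $H^{-1}X$ is the polar factor.

The second block column of $X$ shows that $XX^{\mathsf H}\succeq\operatorname{diag}(\tau^2P^2,0)$. The square root is operator monotone, so $H\succeq\operatorname{diag}(\tau P,0)$. Hence, for $x=(x_1,0)$,

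$$x^{\mathsf H}H^{-1}x=\max_y\,(2\operatorname{Re}x^{\mathsf H}y-y^{\mathsf H}Hy)\le x_1^{\mathsf H}(\tau P)^{-1}x_1.$$

Let $\rho(\mathcal D)$ be the left side of (9). Applying the last bound to each column of $\Delta$ and averaging over $k$ gives the first inequality below. The second follows by transposition.

$$\rho(\mathcal D)\le\frac1{2\tau}\sum_{ijk}\frac{\mathcal D_{ijk}^2}{p_i},\qquad \rho(\mathcal D)\le\frac1{2\tau}\sum_{ijk}\frac{\mathcal D_{ijk}^2}{q_j}.$$

Now $\mathcal D$ is the midpoint of the tensors with entries $2p_i\mathcal D_{ijk}/(p_i+q_j)$ and $2q_j\mathcal D_{ijk}/(p_i+q_j)$. Apply the first inequality to the former and the second to the latter. Since $\rho$ is convex,

$$\rho(\mathcal D)\le\frac1{4\tau}\sum_{ijk}\frac{4p_i+4q_j}{(p_i+q_j)^2}\mathcal D_{ijk}^2=\tau^{-1}\|\mathcal D\|_w^2.\qquad\square$$

### 3.2 Optimization algorithm

We minimize $\varphi+h$ by an accelerated proximal gradient method [25] and refresh the weights between epochs.

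*The $\mathcal Z$-subproblem* Given a gradient $\mathcal G$ and $\theta_t>0$, let

$$\mathcal Z_{t+1}=\operatorname*{argmin}_{\mathcal Z}\ \langle\mathcal G,\mathcal Z\rangle+h(\mathcal Z)+\frac{\theta_t}{\tau}\|\mathcal Z-\mathcal Z_t\|_w^2. \tag{10}$$

This problem separates over the entries. With $\eta_{ij}=\tau(p_i+q_j)/(2\theta_t)$, the entry $(\mathcal M-\mathcal Z_{t+1})_{ijk}$ is obtained by soft-thresholding $(\mathcal M-\mathcal Z_t)_{ijk}+\eta_{ij}\mathcal G_{ijk}$ at level $\lambda\eta_{ij}$.

The epoch lengths depend on

$$\chi=\min\{\lambda^{-1},\ 2d_3\min\{d_1,d_2\}\}.$$

**Algorithm 1** Slice-weighted TRPCA

*Procedure* $\operatorname{Epoch}(\mathcal L_0,T)$:

1. Compute $p,q$ by (6). Set $\tau=\sqrt\chi/T$, $\mathcal Z_0=\mathcal L_0$ and $\theta_0=1$.
2. For $t=0,\dots,T-1$:
   - set $\mathcal W_t=(1-\theta_t)\mathcal L_t+\theta_t\mathcal Z_t$;
   - compute $\mathcal Z_{t+1}$ by (10) with $\mathcal G=\nabla\varphi(\mathcal W_t)$;
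   - set $\mathcal L_{t+1}=(1-\theta_t)\mathcal L_t+\theta_t\mathcal Z_{t+1}$;
   - choose $\theta_{t+1}\in(0,1)$ with $(1-\theta_{t+1})/\theta_{t+1}^2=1/\theta_t^2$.
3. Return $\mathcal L_T$.

*Main loop:* Starting from $\mathcal M$, run $\lceil\log_2\lambda^{-1}\rceil$ consecutive epochs with $T=\lceil32\sqrt\chi\rceil$. Then run one epoch with $T=\lceil48\sqrt\chi/\varepsilon\rceil$ and output its result $\hat{\mathcal L}$.

*Complexity analysis* An iteration needs FFTs and $d_3$ SVDs of order $d_1+d_2$. When $d_1$ and $d_2$ are comparable, this is the cost of one t-SVD up to a constant.

If $d_1\gg d_2$, note that $p$ has $O(\log d_1)$ level sets. A QR factorization of the rows in each level set is a unitary change of basis that commutes with $P$. It reduces $X_k$ to a diagonal block and a block of order $O(\min\{d_1,d_2\log d_1\})$. The case $d_2\gg d_1$ is symmetric. So for every shape, an iteration costs at most $O(\log^2(2N))$ times as much as a t-SVD of $\mathcal M$.

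## 4 Theoretical analysis

### 4.1 Sub-optimality of Algorithm 1

**Theorem 1** (Relative sub-optimality) *For every $\mathcal M$ and $\mathcal L_0$, an epoch of length $T$ satisfies*

$$f(\mathcal L_T)-f_c\le\frac{16\sqrt\chi}{T}\,f(\mathcal L_0). \tag{11}$$

*Algorithm 1 performs $O(\sqrt\chi\,(\varepsilon^{-1}+\log\lambda^{-1}))$ iterations, and for every $r$ its output satisfies*

$$f(\hat{\mathcal L})-f_g\le f(\hat{\mathcal L})-f_c\le\varepsilon f_c.$$

For the standard $\lambda$ we have $\sqrt\chi\le(d_3\max\{d_1,d_2\})^{1/4}$. By (5), the gap is at most $\varepsilon\lambda/(1+\lambda)$ times the bound (3), on every input.

The proof rests on the next lemma. It says that the weights computed at an arbitrary point already confine every minimizer to a small ball.

**Lemma 2** (Localization) *Every minimizer $\mathcal L^\star$ of (1) satisfies $\|\mathcal L^\star-\mathcal L_0\|_w^2\le2\chi F$.*

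*Proof* Let $\mathcal L^\star=\mathcal A^\star*\mathcal B^{\star\top}$ be balanced, and put $\mathcal S^\star=\mathcal M-\mathcal L^\star$. By optimality, there is a tensor $\mathcal Y$ with

$$\|\mathcal Y\|\le1,\quad\|\mathcal Y\|_\infty\le\lambda,\quad\langle\mathcal Y,\mathcal L^\star\rangle=\|\mathcal L^\star\|_\star,\quad\mathcal Y_{ijk}\mathcal S^\star_{ijk}=\lambda|\mathcal S^\star_{ijk}|.$$

Thus $\langle\mathcal Y*\mathcal B^\star,\mathcal A^\star\rangle=\|\mathcal A^\star\|_F^2$, while $\|\mathcal Y*\mathcal B^\star\|_F\le\|\mathcal A^\star\|_F$. This forces $\mathcal Y*\mathcal B^\star=\mathcal A^\star$.

We evaluate $\langle\mathcal Y_i,\mathcal M_i\rangle$ in two ways. The decomposition $\mathcal M=\mathcal L^\star+\mathcal S^\star$ shows that it equals

$$c_i^\star:=\|a_i^\star\|^2+\lambda\|\mathcal S_i^\star\|_1.$$

The decomposition $\mathcal M=\mathcal L_0+\mathcal R$ and the Cauchy–Schwarz inequality give

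$$c_i^\star\le\|a_i\|\,\|(\mathcal Y*\mathcal B)_i\|_F+\lambda\|\mathcal R_i\|_1\le\sqrt{c_i}\,\big(\|(\mathcal Y*\mathcal B)_i\|_F^2+\lambda\|\mathcal R_i\|_1\big)^{1/2}.$$

Since $c_i\le p_i$, it follows that

$$\sum_i\frac{(c_i^\star)^2}{p_i}\le\|\mathcal Y*\mathcal B\|_F^2+\lambda\|\mathcal R\|_1\le F.$$

So $x_i=c_i+c_i^\star$ satisfies $\sum_ix_i^2/p_i\le4F$. By transposition, the corresponding lateral quantities $y_j$ satisfy $\sum_jy_j^2/q_j\le4F$.

Put $\mathcal D=\mathcal L^\star-\mathcal L_0=\mathcal R-\mathcal S^\star$. The first expression and (4) give

$$|\mathcal D_{ijk}|\le\|a_i^\star\|\|b_j^\star\|+\|a_i\|\|b_j\|\le\sqrt{x_iy_j}.$$

The second gives $\lambda\|\mathcal D_i\|_1\le x_i$ and $\lambda\|\mathcal D^j\|_1\le y_j$. Using the AM–GM inequality twice, we obtain

$$\|\mathcal D\|_w^2\le\sum_{ijk}|\mathcal D_{ijk}|\frac{\sqrt{x_iy_j}}{2\sqrt{p_iq_j}}\le\frac14\sum_{ijk}|\mathcal D_{ijk}|\Big(\frac{x_i}{p_i}+\frac{y_j}{q_j}\Big)\le\frac1{4\lambda}\Big(\sum_i\frac{x_i^2}{p_i}+\sum_j\frac{y_j^2}{q_j}\Big)\le\frac{2F}\lambda.$$

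Finally, $p_i+q_j\ge F/\min\{d_1,d_2\}$ and $\|\mathcal D\|_F^2\le d_3\|\mathcal D\|_\star^2\le4d_3F^2$. Hence also $\|\mathcal D\|_w^2\le4d_3\min\{d_1,d_2\}F$. □

*Proof of Theorem 1* Put $\Psi=\varphi+h$ and

$$m_t(\mathcal Z)=\varphi(\mathcal W_t)+\langle\nabla\varphi(\mathcal W_t),\mathcal Z-\mathcal W_t\rangle+h(\mathcal Z).$$

The function $m_t$ is convex and $m_t\le\Psi$. Since $\mathcal L_{t+1}-\mathcal W_t=\theta_t(\mathcal Z_{t+1}-\mathcal Z_t)$, inequality (9) gives

$$\Psi(\mathcal L_{t+1})\le(1-\theta_t)\Psi(\mathcal L_t)+\theta_t\Big[m_t(\mathcal Z_{t+1})+\frac{\theta_t}\tau\|\mathcal Z_{t+1}-\mathcal Z_t\|_w^2\Big].$$

By the strong convexity of (10), the bracket is at most

$$\Psi(\mathcal L^\star)+\frac{\theta_t}\tau\big(\|\mathcal L^\star-\mathcal Z_t\|_w^2-\|\mathcal L^\star-\mathcal Z_{t+1}\|_w^2\big).$$

Subtract $\Psi(\mathcal L^\star)$, divide by $\theta_t^2$ and sum over $t$. The sum telescopes by the choice of $\theta_t$. The same recursion gives $\theta_t\le2/(t+2)$, so Lemma 2 yields

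$$\Psi(\mathcal L_T)-\Psi(\mathcal L^\star)\le\frac{\theta_{T-1}^2}\tau\|\mathcal L^\star-\mathcal L_0\|_w^2\le\frac{8\chi F}{\tau T^2}.$$

By (8), $f(\mathcal L_T)-f_c\le8\tau F+8\chi F/(\tau T^2)$. With $\tau=\sqrt\chi/T$ this is (11).

Let $F_n$ be the objective after $n$ short epochs. By (5), $F_0\le f_c/\lambda$. By (11), $F_{n+1}\le f_c+F_n/2$. Hence $F_n\le2f_c+2^{-n}f_c/\lambda$, and the last epoch starts from a value of at most $3f_c$. A final application of (11) gives the gap $\varepsilon f_c$. □

### 4.2 Sub-optimality at small width

Algorithm 1 uses full t-SVDs, and its output may have any tubal rank. Slice weights also give a relative gap for narrow factorizations. Put $s=rd_3$ and $\ell=\lceil\log_2(16N/(\lambda\varepsilon))\rceil$.

**Theorem 2** (Relative sub-optimality for TriFac) *For each of the following guarantees there is a randomized algorithm that, for every $\mathcal M$ and $r$, returns with probability at least $0.9$ a tensor $\hat{\mathcal L}$ with $f(\hat{\mathcal L})-f_g\le\varepsilon f_g$.*

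*(I) The output has $r_{\rm t}(\hat{\mathcal L})=O(s^4\ell^3/\varepsilon^2)$, and the cost is $N\operatorname{poly}(s,\ell,1/\varepsilon)$.*

*(II) The output has $r_{\rm t}(\hat{\mathcal L})\le r$, and the cost is $N\operatorname{poly}(s,\ell,1/\varepsilon)+\ell^{\operatorname{poly}(s/\varepsilon)}$.*

In (II), a t-SVD of $\hat{\mathcal L}$ together with $\mathcal S=\mathcal M-\hat{\mathcal L}$ is an exactly feasible point of TriFac. If (1) has a solution of tubal rank at most $r$, both parts also solve (1) to relative gap $\varepsilon$.

It suffices to prove the gap $O(\varepsilon)f_g$. We scale so that $\|\mathcal M\|_\infty=1$, which gives $\lambda\le f_g\le\lambda N$.

Every convex subproblem below has $\operatorname{poly}(s,\ell,1/\varepsilon)$ variables, with search radius and Lipschitz constant $2^{O(\ell)}$. The ellipsoid method solves it to accuracy $2^{-C\ell}$, for any constant $C$, with polynomially many evaluations. Apart from the regressions in Lemma 3, these problems are $2^{-O(\ell)}$-strongly convex. For large $C$, their errors change the bounds below by less than $\varepsilon f_g$, so we treat their minimizers as exact.

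#### 4.2.1 Scores for the slices

For factors of width $r$, define

$$E(\mathcal A,\mathcal B)=\tfrac12\|\mathcal A\|_F^2+\tfrac12\|\mathcal B\|_F^2+h(\mathcal A*\mathcal B^\top).$$

By (4) and the balanced factorization, $f(\mathcal A*\mathcal B^\top)\le E(\mathcal A,\mathcal B)$ and $\min E=f_g$. Fix a minimizer $(\mathcal A_g,\mathcal B_g)$, and put $\mathcal L_g=\mathcal A_g*\mathcal B_g^\top$ and $\mathcal S=\mathcal M-\mathcal L_g$. Minimization over $\mathcal A$ separates:

$$\Phi(\mathcal B):=\min_{\mathcal A}E(\mathcal A,\mathcal B)=\tfrac12\|\mathcal B\|_F^2+\sum_ie_i(\mathcal B),\qquad e_i(\mathcal B)=\min_a\tfrac12\|a\|^2+\lambda\|\mathcal M_i-a*\mathcal B^\top\|_1.$$

**Lemma 3** *Let $\kappa=700s$. In $N\operatorname{poly}(s,\ell)$ operations one can compute:*

- *scores $u_i\in[1/d_1,1]$, taking at most $\ell$ values, with $\sum_iu_i\le\ell$ and with at most $1/u$ indices of each score $u$;*
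- *a tensor $\mathcal L_0$ of tubal rank $r_0=O(s\ell^2)$.*

*With probability at least $1-2^{-\ell}$, they satisfy, for all $i$ and $\mathcal B$,*

$$e_i(\mathcal B)\le\kappa u_i\Phi(\mathcal B),\qquad\lambda\|(\mathcal M-\mathcal L_0)_i\|_1\le\kappa u_if_g.$$

*Proof* We remove indices in rounds. Let $I$ be the remaining set, $m=|I|$ and $n=32s$. For $J=(i_1,\dots,i_n)\in I^n$, put

$$\delta_i(J)=\min_{\|z\|_2\le1}\lambda\Big\|\mathcal M_i-\sum_\nu z_\nu\mathcal M_{i_\nu}\Big\|_1.$$

Draw $48\ell+1$ independent uniform tuples, and solve these regressions to additive error $f_g/m$. Remove the $\lceil m/2\rceil$ indices with the smallest median value. Give each the score $1/m$, and let its slice of $\mathcal L_0$ be the combination attaining its median. There are at most $\ell$ rounds, which gives the cost and the two listed properties.

To analyze a round, draw $i_0,\dots,i_n$ independently and uniformly from $I$. Stack the corresponding slices $a_{i_\nu}\in\mathbb R^s$ of $\mathcal A_g$ as rows, and let $G$ be the orthogonal projector onto the column space. By symmetry, $\mathbb EG_{00}\le s/(n+1)$, so $G_{00}\le1/2$ with probability at least $15/16$. In that case $a_{i_0}=\sum_{\nu\ge1}z_\nu a_{i_\nu}$ with $z_\nu=G_{0\nu}/(1-G_{00})$, and $\|z\|^2=G_{00}/(1-G_{00})\le1$. Therefore

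$$\delta_{i_0}(J)\le\lambda\sum_{\nu=0}^n\|\mathcal S_{i_\nu}\|_1.$$

By Markov's inequality, the right side is at most $\delta=16(n+1)f_g/m$ with probability at least $15/16$. So $\delta_{i_0}(J)\le\delta$ with probability at least $7/8$. Hence at least $\lceil m/2\rceil$ indices satisfy $\Pr_J[\delta_i(J)\le\delta]\ge3/4$.

Put $\delta'=\delta+f_g/m$. By Hoeffding's inequality, each such index has computed median at most $\delta'$, except with probability $e^{-6\ell}$. Likewise, an index with $\Pr_J[\delta_i(J)\le\delta']<1/4$ has median above $\delta'$, except with that probability. Take a union bound over all rounds. Then every removed index has median at most $\delta'\le\kappa f_g/m$, and it satisfies $\Pr_J[\delta_i(J)\le\delta']\ge1/4$.

Fix such an index and any $\mathcal B$. Combining the minimizers for $i_1,\dots,i_n$ with the coefficients $z$ shows that

$$e_i(\mathcal B)\le\delta_i(J)+\sum_\nu e_{i_\nu}(\mathcal B).$$

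The sum exceeds $5n\Phi(\mathcal B)/m$ with probability at most $1/5$. So some $J$ satisfies both bounds. As $f_g\le\Phi(\mathcal B)$, we get $e_i(\mathcal B)\le(21n+17)\Phi(\mathcal B)/m\le\kappa u_i\Phi(\mathcal B)$. □

#### 4.2.2 Proof of Theorem 2(I)

*Weights.* Apply Lemma 3 to $\mathcal M$ to get $u$ and $\mathcal L_0$, and to $\mathcal M^\top$ to get scores $v_j$. Put $\mathcal R=\mathcal M-\mathcal L_0$. In this proof $p=u$, and $q_j$ is the smallest power of two with $q_j\ge v_j+\ell\|\mathcal R^j\|_1/\|\mathcal R\|_1$, where $0/0=0$. Both weights take $O(\ell)$ values, and $\sum_jq_j\le4\ell$. Define

$$\mathcal X^\flat_{ijk}=\frac{\mathcal X_{ijk}}{\sqrt{p_iq_j}},\qquad\mathcal X^\sharp_{ijk}=\sqrt{p_iq_j}\,\mathcal X_{ijk},\qquad\Lambda=2\lambda\ell\sqrt{d_3}.$$

Then $\lambda\|\mathcal X\|_1\le\Lambda\|\mathcal X^\flat\|_F$. Also, $\|\mathcal Y\|_\infty\le\lambda$ implies $\|\mathcal Y^\sharp\|_F\le\Lambda$.

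Let $\mathcal D=\mathcal L_g-\mathcal L_0=\mathcal R-\mathcal S$. Since $\lambda\|\mathcal S_i\|_1\le e_i(\mathcal B_g)$, and similarly for lateral slices, Lemma 3 gives

$$\lambda\|\mathcal D_i\|_1\le2\kappa p_if_g,\qquad\lambda\|\mathcal D^j\|_1\le\kappa q_jf_g.$$

Each entry of a Fourier slice of $\mathcal D$ is bounded by $t_{ij}=\|\mathcal D(i,j,:)\|_1$. For unit vectors $x,y$,

$$\sum_{ij}\frac{t_{ij}|x_i||y_j|}{\sqrt{p_iq_j}}\le\Big(\sum_{ij}\frac{t_{ij}|x_i|^2}{p_i}\Big)^{1/2}\Big(\sum_{ij}\frac{t_{ij}|y_j|^2}{q_j}\Big)^{1/2}\le\frac{\sqrt2\kappa f_g}\lambda.$$

Consequently,

$$\Lambda\|\mathcal D^\flat\|\le Wf_g,\qquad W=3\kappa\ell\sqrt{d_3}. \tag{12}$$

*Active subspaces.* We maintain real tensors $\Pi$ and $\Pi'$ whose Fourier slices are orthogonal projectors. To *add* a vector to a slice of $\Pi$, cut it along the level sets of $p$ and adjoin all $O(\ell)$ pieces to the range. For $\Pi'$, use $q$. Conjugate slices receive conjugate vectors.

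The projectors then commute with the weights. So the map $\mathcal X\mapsto\Pi*\mathcal X*\Pi'$ commutes with $\flat$, is an orthogonal projection for the norm $\|\mathcal X^\flat\|_F$, and does not increase TNN.

Form $\Pi_0$ and $\Pi'_0$ by adding the column and row spaces of the Fourier slices of $\mathcal L_0$. Write $\Pi^\perp=\mathcal I-\Pi$. Put $\gamma=\varepsilon/(rW)$ and

$$g(\mathcal L)=\|\mathcal L\|_\star+\gamma\Lambda\|\Pi_0^\perp*\mathcal L^\flat\|_\star.$$

Projection onto subspaces containing the initial ones does not increase $g$. The tensor $\Pi_0^\perp*\mathcal L_g^\flat=\Pi_0^\perp*\mathcal D^\flat$ has tubal rank at most $r$. So (12) gives $(g+h)(\mathcal L_g)\le(1+\varepsilon)f_g$.

*Iteration.* Given a real $n\times m$ matrix $Y$, Frequent Directions [13] finds in $O(nmK)$ operations a subspace of dimension $O(K)$ whose projector $G$ satisfies $\|(I-G)Y\|\le\|Y\|_F/\sqrt K$. For complex $Y$, apply it to $[\operatorname{Re}Y,\operatorname{Im}Y]$ with $2K$.

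At step $t$, put $\mathcal Y_t=\lambda\operatorname{sign}(\mathcal L_t-\mathcal M)\in\partial h(\mathcal L_t)$. With $K=\lceil\gamma^{-2}\rceil$, compute these subspaces for each Fourier slice of $\mathcal Y_t^\sharp$ and its adjoint, and add them to $\Pi$ and $\Pi'$. Then set

$$\mathcal L_{t+1}=\operatorname*{argmin}_{\mathcal L=\Pi*\mathcal L*\Pi'}\ g(\mathcal L)+\langle\mathcal Y_t,\mathcal L\rangle+\frac1{2\eta}\|(\mathcal L-\mathcal L_t)^\flat\|_F^2. \tag{13}$$

This is a convex problem over the small core of a triple factorization.

Let $\mathcal L'=\Pi*\mathcal L_g*\Pi'$. Then $\mathcal L_g-\mathcal L'=\Pi^\perp*\mathcal D+\Pi*\mathcal D*\Pi'^\perp$. Both terms have tubal rank at most $r$, because the contribution of $\mathcal L_0$ vanishes in each. By nuclear–spectral duality in each Fourier slice and (12),

$$|\langle\mathcal Y_t,\mathcal L_g-\mathcal L'\rangle|\le2r\|\mathcal D^\flat\|\,\Lambda/\sqrt K\le2\varepsilon f_g.$$

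Put $\delta_t=\|(\mathcal L_{t+1}-\mathcal L_t)^\flat\|_F$ and $V_t=\|(\mathcal L_g-\mathcal L_t)^\flat\|_F^2$. Compare with $\mathcal L'$ in (13). Strong convexity and Pythagoras' theorem give

$$g(\mathcal L_{t+1})+\langle\mathcal Y_t,\mathcal L_{t+1}-\mathcal L'\rangle+\frac{\delta_t^2}{2\eta}\le g(\mathcal L_g)+\frac{V_t-V_{t+1}}{2\eta}.$$

The subgradient inequality and the Lipschitz bound give

$$h(\mathcal L_{t+1})\le h(\mathcal L_g)+\langle\mathcal Y_t,\mathcal L_{t+1}-\mathcal L_g\rangle+2\Lambda\delta_t.$$

Combining the last three displays, we find

$$(g+h)(\mathcal L_{t+1})\le(1+3\varepsilon)f_g+2\eta\Lambda^2+\frac{V_t-V_{t+1}}{2\eta}.$$

By (12), $\Lambda^2V_0\le(r+r_0)W^2f_g^2$. Run $\lceil(r+r_0)W^2/\varepsilon^2\rceil$ steps for each $\eta=2^n\varepsilon\lambda/\Lambda^2$ with $0\le n\le\log_2N$. One run has $\eta\Lambda^2\in[\varepsilon f_g/2,\varepsilon f_g]$. Averaging over that run shows that the best iterate $\mathcal L$ satisfies $(g+h)(\mathcal L)\le(1+6\varepsilon)f_g$.

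*Compression.* Put $\mathcal Z=\Pi_0^\perp*\mathcal L^\flat$ and $K'=\lceil d_3/\gamma^2\rceil$. Form $\Pi_1$ by adding to $\Pi_0$ the leading $K'$ left singular vectors of each Fourier slice of $\mathcal Z$. Then

$$\|\Pi_1^\perp*\mathcal L^\flat\|_F^2\le\frac1{d_3K'}\sum_k\|\widetilde{\mathcal Z}^{(k)}\|_*^2\le\gamma^2\|\mathcal Z\|_\star^2.$$

So $\hat{\mathcal L}=\Pi_1*\mathcal L$ satisfies $f(\hat{\mathcal L})\le(g+h)(\mathcal L)$. Its tubal rank is $O(\ell(r_0+K'))=O(s^4\ell^3/\varepsilon^2)$. All step counts and subspace dimensions are $\operatorname{poly}(s,\ell,1/\varepsilon)$, which gives the stated cost. □

#### 4.2.3 Proof of Theorem 2(II)

We first describe a nearly optimal factor by few parameters. We then shrink the instance and search over these parameters.

Let $n=\lceil C_0s^3/\varepsilon^2\rceil$ for a large constant $C_0$. A *probe* $\zeta$ consists of positions $(i_\nu,k_\nu)$, weights $w_\nu\ge0$ and vectors $\alpha_\nu\in\mathbb R^s$, for $\nu\le n$. Its *response* $\mathcal B(\zeta)$ has slices

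$$b_j(\zeta)=\operatorname*{argmin}_b\hat\psi_j(b),\qquad\hat\psi_j(b)=\tfrac12\|b\|^2+\lambda\sum_\nu w_\nu|\mathcal M_{i_\nu jk_\nu}-\langle\alpha_\nu,b\rangle|. \tag{14}$$

Call a probe *bounded* if its real parameters are at most $2^\ell$ in absolute value. Its response then has norm $2^{O(\ell)}$. On a ball of that radius, changing the parameters by $\delta$ changes $\hat\psi_j$ by at most $2^{O(\ell)}\delta$. By strong convexity, bounded probes with equal positions therefore satisfy

$$\|\mathcal B(\zeta)-\mathcal B(\zeta')\|_F\le2^{O(\ell)}\|\zeta-\zeta'\|_\infty^{1/2}. \tag{15}$$

**Lemma 4** *Given $\mathcal A$ with $\|\mathcal A\|_\infty\le2^\ell$, one can sample a bounded probe in $N\operatorname{poly}(s,\ell,1/\varepsilon)$ operations such that, with probability at least $1/2$,*

$$E(\mathcal A,\mathcal B(\zeta))\le(1+\varepsilon)\min_{\mathcal B}E(\mathcal A,\mathcal B).$$

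*Proof* The case $\mathcal A=0$ is trivial. Otherwise let $A$ be the matrix with rows $\alpha_e=\sigma^ka_i$, indexed by $e=(i,k)$. Its $l_1$ Lewis weights $\omega_e$ satisfy $\sum_e\omega_e\le s$ and $|\langle\alpha_e,x\rangle|\le\omega_e\|Ax\|_1$. They can be approximated to a constant factor within the stated cost [8]. Mixing with the uniform distribution gives probabilities $\pi_e\ge\max\{\omega_e/(8s),1/(2N)\}$. Draw $e_1,\dots,e_n$ independently from $\pi$, and use the vectors $\alpha_{e_\nu}$ with weights $w_\nu=1/(n\pi_{e_\nu})$.

Put $\psi_j=\mathbb E\hat\psi_j$, so that $E(\mathcal A,\mathcal B)=\frac12\|\mathcal A\|_F^2+\sum_j\psi_j(b_j)$. Let $b_j^\circ$ minimize $\psi_j$, with residuals $\rho_e$. Let $\xi_j$ be the supremum, over $x$ with $Ax\ne0$, of the absolute difference between the sample mean and the $\pi$-mean of

$$e\mapsto\frac{|\rho_e-\langle\alpha_e,x\rangle|-|\rho_e|}{\pi_e\|Ax\|_1}.$$

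Define $\xi_0$ in the same way with $\rho=0$.

These functions are bounded by $8s$. Each subgraph is a union of two sets, each given by an inequality that is affine in $(x,\|Ax\|_1)\in\mathbb R^{s+1}$. So the class has VC dimension $O(s)$. For a class of VC dimension $V$ bounded by $B$, the expected uniform deviation is $O(B\sqrt{V/n})$ [26, Theorems 2.6.7 and 2.14.1]. Changing one sample changes $\xi_j$ by at most $16s/n$. For large $C_0$ we thus have $\mathbb E[\xi_j\mid e_\nu]\le\varepsilon/16$ for all $j\ge0$ and all $\nu$.

Each term of $\hat\psi_j(b_j^\circ)$ is nonnegative and depends on at most one sample. Hence $\mathbb E[\xi_j\hat\psi_j(b_j^\circ)]\le\varepsilon\psi_j(b_j^\circ)/16$. By Markov's inequality, with probability at least $1/2$,

$$\xi_0\le\tfrac12\qquad\text{and}\qquad4\sum_j\xi_j\hat\psi_j(b_j^\circ)\le\varepsilon\sum_j\psi_j(b_j^\circ).$$

On this event, put $x=b_j(\zeta)-b_j^\circ$. The triangle inequality and the minimality of $b_j(\zeta)$ give

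$$\lambda\|Ax\|_1\le2\lambda\sum_\nu w_\nu|\langle\alpha_{e_\nu},x\rangle|\le4\hat\psi_j(b_j^\circ).$$

Minimality also gives $\psi_j(b_j(\zeta))-\psi_j(b_j^\circ)\le\xi_j\lambda\|Ax\|_1$. Summing over $j$ completes the proof. □

Call a pair of factors a *$\beta$-solution* if its value of $E$ is at most $\beta$ times the minimum.

**Lemma 5** *By replacing horizontal slices of $\mathcal M$ with copies of others, one can form a tensor $\mathcal M'$ with $\operatorname{poly}(s,\ell,1/\varepsilon)$ distinct horizontal slices. A $\beta$-solution for $\mathcal M'$, with $1\le\beta\le4$, can then be converted into a $(1+5\varepsilon)\beta$-solution for $\mathcal M$. The cost is $N\operatorname{poly}(s,\ell,1/\varepsilon)$, and the failure probability is at most $3\cdot2^{-\ell}$.*

*Proof* Let $\mathfrak F$ consist of $\mathcal B_g$ and the responses of all bounded probes on a grid of mesh $2^{-C\ell}$. Then $\log|\mathfrak F|=O(ns\ell)$. Take $\Gamma=\lceil C'\kappa ns\ell/\varepsilon^2\rceil$ with $C'$ large.

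Using Lemma 3, split the indices of each score $u$ into at most $2\Gamma$ groups, each a singleton or of size at most $1/(u\Gamma)$. Independently in each group, replace all slices by one uniformly chosen member. This defines $\mathcal M'$, and primes will mark its objectives.

Fix $\mathcal B$. Then $\mathbb E\Phi'(\mathcal B)=\Phi(\mathcal B)$, and each group that is not a singleton contributes an independent variable in $[0,\kappa\Phi(\mathcal B)/\Gamma]$. By Bernstein's inequality, the bound

$$|\Phi'(\mathcal B)-\Phi(\mathcal B)|\le\varepsilon\Phi(\mathcal B)$$

fails with probability at most $2e^{-\varepsilon^2\Gamma/(3\kappa)}$. So it holds on all of $\mathfrak F$, except with probability $2^{-\ell}$. In particular, $\min E'\le(1+\varepsilon)f_g$.

Let $(\mathcal A',\mathcal B')$ be a $\beta$-solution for $\mathcal M'$. It satisfies $\|\mathcal A'\|_F^2\le8N$. Apply Lemma 4 to $\mathcal M'$ and $\mathcal A'$ a total of $\ell$ times, keep the best probe, and round it to the grid. By (15), for large $C$ its response $\mathcal B$ satisfies

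$$\Phi'(\mathcal B)\le(1+\varepsilon)^2\beta f_g+\varepsilon f_g.$$

Every horizontal slice of $\mathcal M'$ is a slice of $\mathcal M$, so $\mathcal B\in\mathfrak F$. Therefore $\Phi(\mathcal B)\le\Phi'(\mathcal B)/(1-\varepsilon)\le(1+5\varepsilon)\beta f_g$. Minimizing over $\mathcal A$, one slice at a time, gives the required pair. □

**Lemma 6** *If $\mathcal M$ has at most $m=\operatorname{poly}(s,\ell,1/\varepsilon)$ distinct horizontal slices and at most $m$ distinct lateral slices, then a $(1+6\varepsilon)$-solution can be found within the cost of Theorem 2(II).*

*Proof* Apply Lemma 4 to $\mathcal A_g$, and then in transposed form to the resulting response. This shows that there are bounded probes $\zeta$ for $\mathcal M$ and $\zeta'$ for $\mathcal M^\top$ with

$$E(\mathcal A(\zeta'),\mathcal B(\zeta))\le(1+\varepsilon)^2f_g.$$

Enumerate their positions, for which there are at most $(md_3)^{2n}$ inequivalent choices. There remain $v=2n(s+1)$ real parameters in a box.

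Equal slices have equal responses. So $E$ is a sum of at most $m'=m^2d_3+2m$ nonnegative terms. Each is a multiple of $\|a_i\|^2$, $\|b_j\|^2$ or $|\mathcal M_{ijk}-\langle\sigma^ka_i,b_j\rangle|$, and each is at most $2^{O(\ell)}$. Round every term up to a level $(\varepsilon\lambda/m')(1+\varepsilon)^t$ with integer $t\ge0$. Only $O(\ell/\varepsilon)$ levels occur, and the rounded sum lies between $E$ and $(1+\varepsilon)E+\varepsilon f_g$.

By the optimality conditions of (14), $b=b_j(\zeta)$ holds exactly when some $y\in[-1,1]^n$ satisfies $b=\lambda\sum_\nu w_\nu y_\nu\alpha_\nu$ and $y_\nu\rho_\nu=|\rho_\nu|$ for all residuals $\rho_\nu$. So the statement that a given term is at most a given level is an existential formula. It has $O(v)$ variables and $O(v)$ polynomials of degree at most three.

We use two results of [3] on $k$ real polynomials of degree at most $\delta$ in $O(v)$ variables:

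- a block of existential quantifiers can be eliminated in $(k\delta)^{O(v^2)}$ operations, with output degree $\delta^{O(v)}$;
- all realizable sign patterns can be listed in $(k\delta)^{O(v)}$ operations.

Eliminate the quantifiers separately for each term and level. Then list the sign patterns, within the box, of all the resulting polynomials. This costs $\ell^{\operatorname{poly}(s/\varepsilon)}$ in total. Each pattern determines the rounded sum, so we can choose the positions and the pattern with the smallest sum.

Bisecting the box, with the same realizability test, locates a point with that pattern to within $2^{-C\ell}$. By (15), the responses at the located point satisfy $E\le(1+\varepsilon)^3f_g+2\varepsilon f_g\le(1+6\varepsilon)f_g$. □

*Proof of Theorem 2(II)* Apply Lemma 5 to $\mathcal M$, and then to the transpose of $\mathcal M'$. The second application keeps equal horizontal slices of $\mathcal M'$ equal, so Lemma 6 applies to the result. Each nonzero instance is first rescaled to have largest absolute entry one, and a zero instance is solved by zero factors. Converting back twice gives a $(1+5\varepsilon)^2(1+6\varepsilon)$-solution $(\mathcal A,\mathcal B)$ for $\mathcal M$. The failure probability is at most $6\cdot2^{-\ell}<0.1$. Return $\hat{\mathcal L}=\mathcal A*\mathcal B^\top$. □

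## 5 Limits and differences with prior works

### 5.1 Limits at a prescribed width

The cost in Theorem 2(II) cannot be made polynomial in $1/\varepsilon$, unless NP $\subseteq$ BPP.

**Proposition 1** *Let $r=d_3=1$ and take the standard $\lambda$. If a feasible point of (2) with relative gap $\varepsilon$ can be found in randomized time $\operatorname{poly}(N,1/\varepsilon)$ in the bit model, then NP $\subseteq$ BPP.*

*Proof* For a $\pm1$ matrix $H$, Gillis and Vavasis [14] show that $o=\min_{x,y}\|H-xy^\top\|_1$ is attained at sign vectors and is NP-hard to compute. If $n$ is the larger dimension of $H$, then $o$ is an integer with $o\le n^2$.

Replace each entry of $H$ by a constant $t\times t$ block, with $t=16n^3$. Then $\lambda=(nt)^{-1/2}$. The new matrix consists of $t^2$ disjoint copies of $H$, so $f_g\ge\lambda t^2o$. The enlarged optimal sign matrix has nuclear norm at most $nt=\lambda t^2/4$, so $f_g\le\lambda t^2(o+1/4)$. A feasible point with relative gap $1/(4n^2)$ therefore determines $o$. □

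A change of algorithm is also needed. Take $r=d_3=1$, and let the $n\times n$ matrix $\mathcal M$ be zero in its first row and column and one elsewhere. The algorithm of [27] starts with a zero core, so both factor subproblems are constant. The first coordinate vector is then a permitted choice for both factors. With this choice the core stays zero forever, and $f(0)/f_g\ge(n-1)/\sqrt n$ for the standard $\lambda$.

### 5.2 Differences with prior works

First, Algorithm 1 builds on smoothing [20], acceleration [25] and restarts in relative scale [21]. Diagonal preconditioning appears in [22], and an unweighted one-sided form of (7) underlies reweighted least squares [19]. Lemma 2 resembles the uncertainty principles of [6, 9], but it assumes no incoherence. To our knowledge, the new ingredients are this lemma and the two-sided smoothing in the matching norm.

Second, the gain in Theorem 1 is in the number of t-SVDs. For $d\times d\times d_3$ data with the standard $\lambda$, Algorithm 1 costs $d^{13/4}d_3^{5/4}/\varepsilon$ up to logarithms, against $d^{7/2}d_3^{3/2}/\varepsilon$ for the Euclidean methods. The conditional gradient bound is at least $d^3d_3^2/\varepsilon^2$, which can be lower for short tubes and coarse accuracy. If an SVD is charged at the fast matrix multiplication rate $O(d^{2.38})$, our bound is the lowest of the three, up to logarithms, for all parameters.

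Finally, Theorem 2 uses several known ideas:

1. active subspaces [15, 27];
2. the sample-and-remove rounds of [7, 18];
3. sensitivity sampling [10];
4. guessing a sketch of one factor [2, 24].

The guarantees in [2, 7, 18, 24] concern matrices without a spectral penalty. The added difficulty here is that the $l_1$ term calls for rescaling the slices, while TNN is not invariant under rescaling. Part (I) resolves this with projectors that commute with the weights.

## 6 Conclusion

The additive sub-optimality bound of [27] can be replaced by a relative gap $\varepsilon$ on every input. For TRPCA, slice weights reduce the dimension factor in the worst-case number of t-SVDs from $(dd_3)^{1/2}$ to $(dd_3)^{1/4}$. For TriFac with small $rd_3$, they give nearly linear time.

The results are theoretical, and we report no experiments. The polynomial factors in Theorem 2 are large. It remains open whether the exponent $1/4$ can be lowered and whether the results extend to missing entries.

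## References

1. Aybat NS, Goldfarb D, Ma S (2014) Efficient algorithms for robust and stable principal component pursuit problems. Comput Optim Appl 58:1–29
2. Ban F, Bhattiprolu V, Bringmann K, Kolev P, Lee E, Woodruff DP (2019) A PTAS for $\ell_p$-low rank approximation. In: SODA
3. Basu S, Pollack R, Roy MF (1996) On the combinatorial and algebraic complexity of quantifier elimination. J ACM 43:1002–1045
4. Candès EJ, Li X, Ma Y, Wright J (2011) Robust principal component analysis? J ACM 58(3):11
5. Chambolle A, Pock T (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. J Math Imaging Vis 40:120–145
6. Chandrasekaran V, Sanghavi S, Parrilo PA, Willsky AS (2011) Rank-sparsity incoherence for matrix decomposition. SIAM J Optim 21:572–596
7. Chierichetti F, Gollapudi S, Kumar R, Lattanzi S, Panigrahy R, Woodruff DP (2017) Algorithms for $\ell_p$ low rank approximation. In: ICML
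8. Cohen MB, Peng R (2015) $\ell_p$ row sampling by Lewis weights. In: STOC
9. Donoho DL, Stark PB (1989) Uncertainty principles and signal recovery. SIAM J Appl Math 49:906–931
10. Feldman D, Langberg M (2011) A unified framework for approximating and clustering data. In: STOC
11. Feng L, Zhu C, Liu Y, Ravishankar S, Huang L (2025) Learnable scaled gradient descent for guaranteed robust tensor PCA. arXiv:2501.04565
12. Garber D, Kaplan A (2023) Efficiency of first-order methods for low-rank tensor recovery with the tensor nuclear norm under strict complementarity. arXiv:2308.01677
13. Ghashami M, Liberty E, Phillips JM, Woodruff DP (2016) Frequent directions: simple and deterministic matrix sketching. SIAM J Comput 45:1762–1792
14. Gillis N, Vavasis SA (2018) On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. Math Oper Res 43:1072–1084
15. Liu G, Yan S (2012) Active subspace: toward scalable low-rank learning. Neural Comput 24:3371–3394
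16. Lu C, Feng J, Chen Y, Liu W, Lin Z, Yan S (2020) Tensor robust principal component analysis with a new tensor nuclear norm. IEEE Trans Pattern Anal Mach Intell 42:925–938
17. Ma S, Aybat NS (2018) Efficient optimization algorithms for robust principal component analysis and its variants. arXiv:1806.03430
18. Mahankali AV, Woodruff DP (2021) Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. In: SODA
19. Mohan K, Fazel M (2012) Iterative reweighted algorithms for matrix rank minimization. J Mach Learn Res 13:3441–3473
20. Nesterov Y (2005) Smooth minimization of non-smooth functions. Math Program 103:127–152
21. Nesterov Y (2009) Unconstrained convex minimization in relative scale. Math Oper Res 34:180–193
22. Pock T, Chambolle A (2011) Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In: ICCV
23. Qiu H, Wang Y, Tang S, Meng D, Yao Q (2022) Fast and provable nonconvex tensor RPCA. In: ICML
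24. Song Z, Woodruff DP, Zhong P (2017) Low rank approximation with entrywise $\ell_1$-norm error. In: STOC
25. Tseng P (2008) On accelerated proximal gradient methods for convex-concave optimization. Technical report, University of Washington
26. van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer, New York
27. Wang AD, Jin Z, Yang JY (2020) A faster tensor robust PCA via tensor factorization. Int J Mach Learn Cybern 11:2771–2791
28. Wu T (2025) Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696
29. Yurtsever A, Fercoq O, Locatello F, Cevher V (2018) A conditional gradient framework for composite convex minimization with applications to semidefinite programming. In: ICML
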